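\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A short proof of the limit theorem for residual sums of regression on induced order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kovalevskii proved that partial sums of least squares residuals in a linear regression on concomitants converge weakly to a Gaussian process. We give a short proof under the same assumptions. It uses only the law of large numbers, the central limit theorem and Donsker's theorem, all for i.i.d.\ summands. No limit theory for induced order statistics, empirical processes or Lorenz curves is needed. The same argument covers the empirical bridge and several simultaneous orderings.
\end{abstract}

\section{Introduction}

A regression model can be tested by means of cumulative sums of its residuals. MacNeill \cite{M} and Bischoff \cite{Bi} found the limit processes for deterministic designs. Stute \cite{S} treated random designs, summing the residuals whose covariate lies below a given level.

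Kovalevskii \cite{K} sorted the observations by an auxiliary variable, on which the regressors may depend in any way. The regressors then become induced order statistics, or concomitants (see Bhattacharya \cite{Bh}). His proof, in the arXiv version, applies the multivariate functional limit theorem of Davydov and Egorov \cite{DE} for concomitants. It also uses uniform convergence of the empirical induced Lorenz curve, and it identifies the limit through stochastic integrals.

Chebunin and Kovalevskii \cite{CK} extended the result to several orderings. They estimate bracketing entropy, apply Ossiander's theorem, and make a random change of time uniformly on $[0,1]$. Earlier, Kovalevskii and Shatalin \cite{KS} had treated simple regression on order statistics. They used Hoeffding's theorem on expected order statistics and Goldie's theorem on Lorenz curves.

We replace these tools with two estimates for an orthogonal projection, both valid for every sample size. The projection onto the regressors has rank at most their number, and this reduces tightness to that of an ordinary random walk. The complementary projection is a contraction, and this allows us to undo the sorting at any fixed time with a small mean square error. Only i.i.d.\ sums remain.

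Several ingredients are borrowed. The projection form of residual sums is standard; see, for example, Khmaladze \cite{Kh}. Tightness is split into a random walk part and a fitted part in \cite{KS}, where the Cauchy--Schwarz inequality is applied to the limiting Lorenz curve. We apply it before passing to the limit. The passage from ranks to levels occurs in \cite{DE,CK}. We need it only at fixed times, and justify it by a mean square comparison in the spirit of H\'ajek's work on rank statistics \cite{H}. The final expansion into i.i.d.\ terms is the usual one, as in \cite{S}. What is offered here is the combination of these ideas into an elementary proof.

\section{Main result and corollaries}

Let $(\delta_i,\xi_i)$, $i\ge1$, be i.i.d., where $\delta_i$ is uniform on $[0,1]$ and $\xi_i$ is a row vector in $\mathbb R^m$. The responses are
\[
\eta_i=\xi_i\theta+e_i ,
\]
with an unknown column $\theta\in\mathbb R^m$. The errors $e_i$ are i.i.d., have mean $0$ and variance $\sigma^2\in(0,\infty)$, and are independent of the sequence $(\delta_i,\xi_i)_{i\ge1}$.

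Sort the first $n$ rows $(\delta_i,\xi_i,\eta_i,e_i)$ by their first entries, which are a.s.\ distinct. Call the sorted rows $(U_k,X_k,Y_k,\varepsilon_k)$, so that $U_1<\dots<U_n$. They form an $n\times m$ matrix $X$ and columns $U,Y,\varepsilon$.

Let $\widehat\theta$ be a least squares estimator. The residual vector $\widehat\varepsilon=Y-X\widehat\theta$ is uniquely defined even if $X^TX$ is singular. Denote by $Z_n$ the polygonal line on $[0,1]$ with
\[
Z_n(k/n)=\frac{\widehat\varepsilon_1+\dots+\widehat\varepsilon_k}{\sigma\sqrt n},
\qquad k=0,\dots,n .
\]
Put
\[
G={\bf E}\,\xi_1^T\xi_1,\qquad
L(t)=\int_0^t{\bf E}(\xi_1\mid\delta_1=x)\,dx={\bf E}\,\xi_1{\bf 1}\{\delta_1\le t\}.
\]
Below, $\|\cdot\|$ is the Euclidean norm, and $\Longrightarrow$ is weak convergence in $C[0,1]$ with the uniform metric.

\medskip
\noindent{\bf Theorem 1} (Kovalevskii \cite{K}). {\em Suppose that ${\bf E}\|\xi_1\|^2<\infty$ and $\det G\ne0$. Then $Z_n\Longrightarrow Z$, where $Z$ is a continuous centered Gaussian process with covariance}
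\[
K(s,t)=\min(s,t)-L(s)G^{-1}L(t)^T,\qquad s,t\in[0,1].
\]

The empirical bridge does not involve the unknown $\sigma$. It is defined by
\[
Z_n^0(t)=\frac{\sigma}{\widehat\sigma}\bigl(Z_n(t)-tZ_n(1)\bigr),
\qquad \widehat\sigma^2=\frac{\|\widehat\varepsilon\|^2}{n},
\]
with $Z_n^0=0$ if $\widehat\sigma=0$. Write $L^0(t)=L(t)-tL(1)$.

\medskip
\noindent{\bf Corollary 1} (\cite{K}). {\em Under the conditions of Theorem 1, $Z_n^0\Longrightarrow Z^0$, where $Z^0$ is centered Gaussian with covariance}
\[
\min(s,t)-st-L^0(s)G^{-1}L^0(t)^T .
\]

Our proof also yields Theorem 2 of \cite{CK}, without the assumption made there that the ordering variables have a joint density.

\medskip
\noindent{\bf Corollary 2.} {\em In the setting of Theorem 1, replace $\delta_i$ by a vector $(\delta_i^{(1)},\dots,\delta_i^{(p)})$ whose coordinates are uniform on $[0,1]$. Let $Z_n^{(j)}$ and $L^{(j)}$ correspond to sorting by the $j$th coordinate. Then $(Z_n^{(1)},\dots,Z_n^{(p)})$ converges weakly in $C[0,1]^p$ to a centered Gaussian process with}
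\[
{\bf E}\,Z^{(j)}(s)Z^{(l)}(t)
={\bf P}(\delta_1^{(j)}\le s,\ \delta_1^{(l)}\le t)-L^{(j)}(s)G^{-1}L^{(l)}(t)^T .
\]

\section{Proof of Theorem 1}

We use two textbook facts about $C[0,1]$; see \cite[Chapter 2]{B}. By Prokhorov's theorem, a tight sequence whose finite-dimensional distributions converge is weakly convergent. By Donsker's theorem, the polygonal lines with nodes $(k/n,S_k/\sqrt n)$ are tight if $S_k$ is a random walk with i.i.d.\ steps of mean $0$ and variance $1$.

Dividing $\eta_i$, $\theta$ and $e_i$ by $\sigma$, we may assume $\sigma=1$. Given all $(\delta_i,\xi_i)$, sorting applies a fixed permutation to i.i.d.\ errors. Hence $\varepsilon$ has the law of $(e_1,\dots,e_n)^T$ and is independent of $(U,X)$.

Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the column space of $X$, so that $\widehat\varepsilon=(I-H)Y=(I-H)\varepsilon$. Let $a_t\in\mathbb R^n$ be the column whose $k$th entry is $n^{-1/2}$ times the length of $[0,nt]\cap[k-1,k]$. Then
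\begin{equation}\label{basic}
Z_n(t)=a_t^T(I-H)\varepsilon,\qquad \|a_t-a_s\|^2\le|t-s| .
\end{equation}
The inequality holds because, for $s\le t$, the entries of $\sqrt n\,(a_t-a_s)$ lie in $[0,1]$ and add up to $n(t-s)$.

\medskip
{\em Step 1. Tightness.} Write $Z_n(t)=a_t^T\varepsilon-V_n(t)$ with $V_n(t)=a_t^TH\varepsilon$. The first term is tight by Donsker's theorem. For the second, \eqref{basic} and the Cauchy--Schwarz inequality give
\begin{equation}\label{holder}
|V_n(t)-V_n(s)|\le\|H\varepsilon\|\sqrt{|t-s|},
\qquad\text{while}\quad
{\bf E}\|H\varepsilon\|^2={\bf E}\operatorname{tr}H\le m .
\end{equation}
So, with probability at least $1-m/c^2$, the path $V_n$ belongs to
\[
\bigl\{f:\ f(0)=0,\ |f(t)-f(s)|\le c\sqrt{|t-s|}\ \text{ for all }s,t\bigr\}.
\]
This set is compact by the Arzel\`a--Ascoli theorem. Thus $(V_n)$ is tight, and so is $(Z_n)$.

\medskip
{\em Step 2. Undoing the sorting.} Fix $t\in[0,1]$ and put
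\[
J_i(t)={\bf 1}\{\delta_i\le t\},\qquad \tau=\frac1n\sum_{i=1}^nJ_i(t).
\]
Both $\tau$ and $H$ are functions of $(U,X)$, and $I-H$ is a contraction. Conditioning on $(U,X)$ and using \eqref{basic}, we get
\begin{equation}\label{unsort}
{\bf E}\bigl(Z_n(t)-Z_n(\tau)\bigr)^2
={\bf E}\|(I-H)(a_t-a_\tau)\|^2
\le{\bf E}|t-\tau|\le\frac1{2\sqrt n},
\end{equation}
since $\tau$ has mean $t$ and variance $t(1-t)/n$.

The first $n\tau$ sorted rows are exactly those with $\delta_i\le t$. Therefore $Z_n(\tau)$ is a sum over the unsorted sample:
\begin{equation}\label{level}
Z_n(\tau)=\frac1{\sqrt n}\sum_{i=1}^nJ_i(t)e_i
-\Bigl(\frac1n\sum_{i=1}^nJ_i(t)\xi_i\Bigr)\sqrt n\,(\widehat\theta-\theta).
\end{equation}

\medskip
{\em Step 3. Finite-dimensional distributions.} By the law of large numbers, $n^{-1}\sum_iJ_i(t)\xi_i\to L(t)$ and $G_n:=n^{-1}\sum_i\xi_i^T\xi_i\to G$ a.s. With probability tending to one, $G_n$ is therefore invertible and
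\[
\sqrt n\,(\widehat\theta-\theta)=G_n^{-1}\,\frac1{\sqrt n}\sum_{i=1}^n\xi_i^Te_i .
\]
The normalized sum on the right is bounded in probability, since its squared norm has mean $\operatorname{tr}G$. Now \eqref{unsort} and \eqref{level} give, for each fixed $t$,
\begin{equation}\label{iid}
Z_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\bigl(J_i(t)-L(t)G^{-1}\xi_i^T\bigr)e_i+o_{\bf P}(1).
\end{equation}
The summands are i.i.d., centered and square integrable. Their covariance at times $s$ and $t$ is
\[
\min(s,t)-2L(s)G^{-1}L(t)^T+L(s)G^{-1}GG^{-1}L(t)^T=K(s,t).
\]
By the multivariate central limit theorem, the finite-dimensional distributions of $Z_n$ converge to the centered Gaussian ones with covariance $K$. Together with Step 1, this shows that the continuous process $Z$ exists and that $Z_n\Longrightarrow Z$. \hfill$\square$

\section{Proofs of the corollaries}

We keep the normalization $\sigma=1$.

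\medskip
{\em Corollary 1.} By \eqref{holder} and the law of large numbers,
\[
\widehat\sigma^2=\frac1n\sum_{i=1}^ne_i^2-\frac1n\|H\varepsilon\|^2\to1
\]
in probability. The continuous mapping theorem gives $Z_n^0\Longrightarrow Z^0$ with $Z^0(t)=Z(t)-tZ(1)$. Its covariance is $K(s,t)-tK(s,1)-sK(1,t)+stK(1,1)$, which equals the stated expression. \hfill$\square$

\medskip
{\em Corollary 2.} Each coordinate is tight by Step 1, so the vector is tight. Expansion \eqref{iid} holds for each ordering, and all $p$ expansions are sums over the same unsorted i.i.d.\ rows. The multivariate central limit theorem thus applies to them jointly. The covariance is computed as in Step 3, with ${\bf P}(\delta_1^{(j)}\le s,\ \delta_1^{(l)}\le t)$ in place of $\min(s,t)$. \hfill$\square$

\end{document}
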